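# A Short Proof of the Graph Dimension Bounds for Linear Ranking Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of Nakamura's theorem that the *graph dimension* of the class of *linear ranking functions* from $\Re^n$ to $\{1,2,...,k\}$ is at least $n+k-1$ and less than $5(n+k-1)$. The lower bound comes from fixed points of monotone maps. The upper bound comes from one induction and the inequality $10\cdot 1.1^{10}<2^5$. Neither proof uses general position, perturbation, binomial coefficients or any quoted result. The same induction also improves Nakamura's upper bounds for decision lists and for ordinal regression.

## 1 Introduction

A *linear ranking function* cuts $\Re^n$ by $k-1$ parallel hyperplanes and assigns the ranks $1,2,...,k$ to the pieces in order. The class LR of these functions is a basic model in ordinal regression. Its *graph dimension* $d_G(\mathrm{LR})$ [7] gives an upper bound on the number of examples needed to PAC-learn it [1]. Nakamura [6, Theorems 4 and 5] proved that, for $n\ge 1$ and $k\ge 2$,

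$$n+k-1\;\le\; d_G(\mathrm{LR})\;<\;5(n+k-1). \tag{1}$$

The only published proof of (1) that we know is Nakamura's. Its upper bound attaches at most two hyperplanes in the parameter space to each example, and then takes five steps:

1. It reduces to a *simple* arrangement of hyperplanes. This reduction is stated without proof.
2. It shows that the sign patterns of a simple arrangement correspond to its cells.
3. It quotes the formula $\Phi_d(m)=\sum_{i=0}^d\binom mi$ for the number of cells [5].
4. It quotes the estimate $\Phi_d(m)\le (em/d)^d$ [2].
5. It solves $2ex\ge 2^x$ by a separate lemma.

Textbook tools shorten this route, since Steps 1–3 can be replaced by the VC dimension of halfspaces and Sauer's lemma [8]. Written out in full, that version still consists of a linear dependence argument, the induction for Sauer's lemma and an estimate of a binomial sum.

In this paper, we replace all of these by a single induction. Its hypothesis is that $m$ linear forms in $d$ variables have at most $10^d\cdot 1.1^m$ sign patterns. The inductive step works for degenerate forms and for points on the hyperplanes, and the resulting bound can be compared directly with a power of 2.

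We also simplify the lower bound. The proof in [6] tilts a hyperplane slightly to handle a shattered set in a subspace, and then modifies the thresholds by a four-case rule. We place the examples so that each of $n-1$ weights controls one example by itself. What remains is to write a subset of $\{1,2,...,k\}$ as the fixed-point set of a monotone map.

Several ingredients are borrowed. Attaching two hyperplanes to an example, placing increasing ranks on an axis, and reversing the axis in one exceptional case are ideas from [6]. The splitting step of our induction is the classical one of Schläfli [9] and Cover [3]. The inequality it proves also follows from known results, because $c^d(1+1/c)^m$ is the usual intermediate estimate of $\Phi_d(m)$. The simplification of the upper bound lies in taking this estimate itself as the induction hypothesis, so that an exact count is never needed.

Section 2 gives the definitions. Section 3 contains the whole proof of (1). Section 4 applies the same method to the other two classes analyzed in [6], and Section 5 closes the paper.

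## 2 Linear Ranking Functions

Fix $n\ge1$ and $k\ge2$. We write $K=\{1,2,...,k\}$, and $\mathbf e_1,...,\mathbf e_n$ for the standard basis of $\Re^n$. A weight vector $\mathbf w\in\Re^n$ and real thresholds $b_1\le\cdots\le b_{k-1}$ determine the *linear ranking function*

$$f(\mathbf x)=\min\{r\in K:\mathbf w\cdot\mathbf x<b_r\},$$

where $b_k=\infty$. These functions form the class LR. Because the thresholds are sorted,

$$f(\mathbf x)\le r\iff \mathbf w\cdot\mathbf x-b_r<0\qquad(1\le r\le k-1). \tag{2}$$

An *example* is a pair $(\mathbf x,i)\in\Re^n\times K$, and $f$ is *correct* on it if $f(\mathbf x)=i$. A class $\mathcal F$ of $K$-valued functions *G-shatters* a set $S$ of examples if, for every $T\subseteq S$, some $f\in\mathcal F$ is correct on all of $T$ and on none of $S\setminus T$. The *graph dimension* $d_G(\mathcal F)$ is the largest size of such a set $S$. Note that every subset of a G-shattered set is G-shattered.

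## 3 Graph Dimension of LR

**Theorem 1** $d_G(\mathrm{LR})\ge n+k-1$

(Proof) Take the $n+k-1$ examples

$$(i\mathbf e_1,\,i)\quad(i\in K)\qquad\text{and}\qquad(\mathbf e_j,\,1)\quad(2\le j\le n).$$

Given $A\subseteq K$ and $B\subseteq\{2,...,n\}$, we construct $f\in\mathrm{LR}$ such that $f(i\mathbf e_1)=i$ exactly for $i\in A$, and $f(\mathbf e_j)=1$ exactly for $j\in B$. The first requirement involves only $w_1$ and the thresholds.

If $A\neq\emptyset$, let $g(i)$ be the least element of $A$ that is at least $i$, or $\max A$ if there is none. The map $g:K\to K$ is nondecreasing, and its set of fixed points is $A$. Put

$$w_1=1,\qquad b_r=1+|\{i\in K:g(i)\le r\}|\quad(1\le r\le k-1).$$

These thresholds are sorted, and $i<b_r$ holds if and only if $g(i)\le r$. Hence $f(i\mathbf e_1)=g(i)$ by (2).

If $A=\emptyset$, put $w_1=b_1=\cdots=b_{k-1}=-1$. Then $f(\mathbf e_1)=k\ne1$, and $f(i\mathbf e_1)=1\neq i$ for $i\ge2$.

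In both cases, for $2\le j\le n$, put $w_j=b_1-1$ if $j\in B$ and $w_j=b_1$ otherwise. By (2), $f(\mathbf e_j)=1$ exactly for $j\in B$. □

For the upper bound, let $g_1,...,g_m$ be linear forms on a real vector space $V$. The *sign pattern* of a point $\mathbf z\in V$ records, for each $j$, whether $g_j(\mathbf z)<0$ or $g_j(\mathbf z)\ge0$.

**Lemma 1** *Let $c\ge1$. Any $m$ linear forms on a $d$-dimensional real vector space $V$ have at most $c^d(1+1/c)^m$ sign patterns.*

(Proof) We use induction on $m$, for all $V$ at once. For $m=0$ there is one pattern. Let $m\ge1$. If $g_m$ is identically zero, it does not change the number of patterns, and we are done. Otherwise its kernel $W$ has dimension $d-1$.

Each pattern of $g_1,...,g_{m-1}$ extends to one or two patterns of $g_1,...,g_m$. If it extends to two, it occurs at points $\mathbf z,\mathbf z'$ with $g_m(\mathbf z)<0\le g_m(\mathbf z')$. The conditions $g_j<0$ and $g_j\ge0$ define convex sets, so the pattern occurs on the whole segment from $\mathbf z$ to $\mathbf z'$, and this segment meets $W$.

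Thus the number of patterns of $g_1,...,g_m$ on $V$ is at most the number of patterns of $g_1,...,g_{m-1}$ on $V$ plus their number on $W$. By induction, this is at most

$$(c^d+c^{d-1})(1+1/c)^{m-1}=c^d(1+1/c)^m.\qquad\square$$

**Theorem 2** $d_G(\mathrm{LR})<5(n+k-1)$

(Proof) Let $d=n+k-1$, and suppose that LR G-shatters $5d$ examples. By (2), whether $f$ is correct on $(\mathbf x,i)$ is decided by the signs of

$$\mathbf w\cdot\mathbf x-b_{i-1}\qquad\text{and}\qquad\mathbf w\cdot\mathbf x-b_i,$$

where the first is omitted if $i=1$ and the second if $i=k$. These are linear forms in $(\mathbf w,b_1,...,b_{k-1})\in\Re^d$. We therefore have at most $10d$ linear forms on $\Re^d$ with at least $2^{5d}$ sign patterns. Since $1.1^{10}<3$, Lemma 1 with $c=10$ gives

$$32^d\le 10^d\cdot1.1^{10d}<30^d,$$

a contradiction. □

This completes the proof of (1).

**Remark 1** *For $l$ G-shattered examples, the same count reads $2^l\le10^d\cdot1.21^l$. Hence $l\le d\ln 10/\ln(2/1.21)<4.59\,d$. The calculation in [6] gives the constant $2\log_2(2e)\approx4.89$ before rounding it up to 5.*

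## 4 Bounds for Related Classes

The results of this section are by-products and are not needed for (1).

### 4.1 Graph Dimension of $\mathrm{DL}_{\mathcal L}$

Affine functions $h_1,...,h_{k-1}$ on $\Re^n$ define a *decision list*, whose value at $\mathbf x$ is the least $r$ with $h_r(\mathbf x)<0$, or $k$ if there is none. Nakamura [6, Theorem 3] compared LR with the class $\mathrm{DL}_{\mathcal L}$ of these lists by showing

$$n(k-1)\le d_G(\mathrm{DL}_{\mathcal L})<(n+1)k(k+1)\log_2(3k).$$

For trees of halfspaces, which include such lists, Daniely et al. [4] give the same lower bound and the upper bound $O(nk\log(nk))$.

**Theorem 3** $n(k-1)\le d_G(\mathrm{DL}_{\mathcal L})<2(n+1)(k-1)\log_2(3k)$

(Proof) For the lower bound, we write the construction of [6] in coordinates. For $1\le i\le k-1$, give rank $i$ to the points $\mathbf p_{i,1}=i\mathbf e_1$ and $\mathbf p_{i,j}=i\mathbf e_1+\mathbf e_j$ $(2\le j\le n)$. Let $a_{i,j}=-1$ if the list is to be correct at $\mathbf p_{i,j}$, and $a_{i,j}=0$ otherwise. Put

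$$h_r(\mathbf x)=x_1-r+a_{r,1}+\sum_{j=2}^n(a_{r,j}-a_{r,1})x_j.$$

Then $h_r(\mathbf p_{i,j})=i-r+a_{r,j}$. This is nonnegative for $r<i$ and equals $a_{i,j}$ for $r=i$. So the list takes the value $i$ at $\mathbf p_{i,j}$ exactly when $a_{i,j}=-1$.

For the upper bound, suppose that $l\ge1$ examples are G-shattered. The values of $h_1,...,h_{k-1}$ at their points are $(k-1)l$ linear forms in the $D=(n+1)(k-1)$ coefficients. The signs of these forms determine the values of the list. By Lemma 1 with $c=3k$,

$$2^l\le(3k)^D\left(1+\frac1{3k}\right)^{(k-1)l}<(3k)^De^{l/3}<(3k)^D2^{l/2}.$$

Therefore $l<2D\log_2(3k)$. □

### 4.2 VC Dimension in the Ordinal Regression Setting

Let $\mathrm{LR}_\theta$ consist of the indicator functions of the sets

$$\{(\mathbf x,i)\in\Re^n\times K:|f(\mathbf x)-i|\ge\beta\}\qquad(f\in\mathrm{LR},\ 0<\beta<k-1).$$

Its VC dimension $d_V(\mathrm{LR}_\theta)$ is the largest number of examples on which these indicators take all combinations of values. The risk bound for ordinal regression in [6] rests on the estimate $d_V(\mathrm{LR}_\theta)<2\log_2(e(k-1))\,(n+k-1)$ [6, Lemma 5]. The logarithmic factor can be removed.

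**Theorem 4** $d_V(\mathrm{LR}_\theta)<6(n+k-1)$

(Proof) Let $d=n+k-1$, and suppose that $6d$ examples are shattered. The integer $s=\lceil\beta\rceil$ takes $k-1<2^d$ values. For fixed $s$, the inequality $|f(\mathbf x)-i|\ge\beta$ means that $f(\mathbf x)\le i-s$ or $f(\mathbf x)>i+s-1$. By (2), each of these two conditions is either independent of $f$ or decided by the sign of one linear form on $\Re^d$.

We apply Lemma 1 with $c=10$ for each $s$ and add the results. Since $1.1^{12}<3.2$,

$$64^d\le(k-1)\cdot10^d\cdot1.1^{12d}<2^d\cdot32^d,$$

a contradiction. □

## 5 Concluding Remarks

We proved $n+k-1\le d_G(\mathrm{LR})<5(n+k-1)$ for all $n\ge1$ and $k\ge2$ by one explicit construction and one induction. The upper bound uses only that correctness on an example is decided by the signs of two linear forms in the parameters. It therefore holds for every class with this property, with $n+k-1$ replaced by the number of parameters. Our argument does not determine the exact value of $d_G(\mathrm{LR})$, and it would be interesting to know how far the constant $4.59$ can be lowered.
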